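# Global and mesh-independent convergence of reshuffled Gauss–Seidel methods for monotone Hammerstein equations with symmetric kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nyström discretizations of Hammerstein equations with a symmetric positive semidefinite kernel, positive quadrature weights and a nondecreasing Lipschitz nonlinearity. Let δ be the Lipschitz constant times the largest diagonal entry of the weighted kernel matrix. For the usual n-point rules δ = O(1/n). We prove that the nonlinear Gauss–Seidel method, with a new random ordering in each sweep, converges from every starting point and on every mesh, with mean-square factor at most 1 − 1/(24 + 12δ) per sweep. If δ(4 + log n) ≤ 1/7, each sweep multiplies the expectation of a computable error bound by at most 1/(e² − 1) + 4√δ. The constant 1/(e² − 1) = 0.1565… in this one-sweep estimate is best possible. No fixed ordering has a factor below one that depends on δ alone. We also treat continuous nondecreasing nonlinearities without a Lipschitz condition. For fine meshes, and nonlinearities whose derivative has a Lipschitz logarithm, we give a probabilistic Kantorovich-type theorem for the inexact Newton method with as little as one sweep per step.

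**MSC:** 65H10, 65R20, 65F10, 90C25

**Keywords:** Hammerstein equation; Gauss–Seidel method; Inexact Newton method; Random reshuffling; Mesh independence; Global convergence

## 1. Introduction

This paper deals with the iterative solution of the Hammerstein equation

$$x(t)+\int K(t,s)f(s,x(s))\,ds=b(t).$$

A quadrature rule with nodes $t_i$ and weights $\omega_i$ turns it into the dense system

$$\mathcal F_i(x):=x_i+\sum_{j=1}^nK_{ij}\,\omega_jf_j(x_j)-b_i=0,\qquad i=1,\dots,n. \tag{1.1}$$

A standard solver for (1.1) is the Inexact Newton Method (**INM**), which replaces $x$ by $x+s$, where

$$\mathcal F'(x)s=-\mathcal F(x)+z. \tag{1.2}$$

Its semilocal convergence was studied by Guo [1], Shen and Li [2], Ferreira and Svaiter [3], and Argyros and Khattri [4]. These results require a good starting point. They also take the smallness of the residual $z$ as a hypothesis, without estimating the work needed to achieve it.

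Argyros and Khattri measured that work in an experiment [4, Example 4.2]. They discretized $x''=e^x$ in the form (1.1), solved (1.2) by Gauss–Seidel sweeps, and needed four to six sweeps per step. Their experiment raises two questions. Does a bounded number of sweeps reduce the error by a fixed factor when the mesh is fine and the kernel is large? Is a good starting point needed at all?

For a fixed ordering of the nodes, the first answer is negative (Example 4.1). We show that reordering the nodes before each sweep gives such a factor, and that no condition on the starting point is needed when the sweeps are applied directly to (1.1).

**Algorithm 1** Reshuffled Gauss–Seidel method (**RGS**)

1. Given $x^k$, draw a uniformly distributed permutation $\pi$ of $\{1,\dots,n\}$, independently of the past.
2. For $i=\pi_1,\dots,\pi_n$, replace $x_i$ by the root of the scalar equation $\mathcal F_i(x)=0$, keeping the other components at their current values.
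3. Call the result $x^{k+1}$ and repeat.

We use the following conditions.

$\mathcal C_1$: the matrix $(K_{ij})$ is symmetric and positive semidefinite, and all $\omega_i>0$;

$\mathcal C_2$: each $f_i:\mathbb R\to\mathbb R$ is continuous and nondecreasing;

$\mathcal C_3$: each $f_i$ is $\ell$-Lipschitz, and $\delta>0$ satisfies $\ell\,\omega_iK_{ii}\le\delta$ for all $i$.

Under $\mathcal C_1$ and $\mathcal C_2$ each scalar equation has exactly one root. Set

$$\kappa=\max_iK_{ii},\qquad \mu=\frac1{e^2-1},\qquad G(x)=\sum_{i=1}^n\omega_i\int_{x_i}^{x_i-\mathcal F_i(x)}\big(f_i(t)-f_i(x_i)\big)\,dt. \tag{1.3}$$

The quantity $G\ge0$ is a duality gap. Under $\mathcal C_3$ it is at most $\frac\ell2\sum_i\omega_i\mathcal F_i(x)^2$. Under $\mathcal C_1$–$\mathcal C_3$ we obtain:

1. convergence of (**RGS**) from every point and on every mesh, with mean-square factor $1-1/(24+12\delta)$;
2. the factor $\mu+4\sqrt\delta$ for the expected value of $G$ in each sweep, provided that
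$$\delta(4+\log n)\le\tfrac17; \tag{1.4}$$
3. examples showing that $\mu$ is optimal in this estimate, and that the order $1+\delta$ of the number of sweeps is optimal;
4. under an additional smoothness condition and for small $\delta$, a mesh-independent criterion under which (**INM**) with one reshuffled sweep per step converges with a stated probability.

The factors involve neither the norm nor the smoothness of the kernel, and no positive lower bound for $f_i'$.

The deterministic theory of nonlinear Gauss–Seidel and Newton–Gauss–Seidel methods is in [5]. Two-grid and multigrid methods [6] can be faster near the solution, but they rely on a coarse grid that resolves the problem.

If the nodes are drawn *independently, with replacement*, bounds of the order in item 1 are known. They are due to Leventhal and Lewis [7] for linear systems, and to Shalev-Shwartz and Zhang [8] for dual coordinate ascent, of which Gauss–Seidel for (1.1) is an instance. The reshuffled variant is widely used [9]. It is tested in [8] under the name SDCA-Perm, but the theorems there do not cover it.

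For reshuffling on linear systems with unit diagonal, Oswald and Zhou [10] proved the factor $1-\lambda_{\min}/(1+\lambda_{\max})^2$. Sharper results hold for special matrices [11,12]. For nonlinear problems, the bounds in [13] for a related reshuffled method need on the order of $1+n\delta$ sweeps per digit, in our notation. We need on the order of $1+\delta$. We know of no earlier proof of this bound for nonlinear problems, or of the constant $\mu$. Sampling with replacement cannot attain this constant (Example 4.3).

Several of our tools are borrowed.

- Affine minorants are used as in Mairal [14].
- Comparing a run with the run that omits one index is the stability argument for stochastic gradient methods [15,16]. It was applied to sampling without replacement in [17] and, for a single pass on consistent problems, in [18,19]. These last results are close to our linear Corollary 3.3.
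- The estimate (2.13) for the last iterate follows Shamir and Zhang [20].

Our contribution is to apply these tools to gap functions that change from sweep to sweep, to link successive sweeps by a suitable merit function, and to find the sharp constant.

Section 2 derives majorizing estimates for a sweep in an abstract setting. Section 3 applies them to (**RGS**) and (**INM**). Section 4 contains the examples.

## 2. Majorizing estimates for a sweep

Let $\mathcal H$ be a real Hilbert space and let $\psi_1,\dots,\psi_n:\mathcal H\to\mathbb R$ be continuous and convex. Let $u^*$ be the minimizer of

$$P(v)=\tfrac12\|v\|^2+\sum_i\psi_i(v).$$

In the *smooth case* every $\nabla\psi_i$ is $\delta$-Lipschitz, and we put $\beta=\delta/(1+\delta)$. When no smoothness is assumed we put $\beta=1$.

A *state* is a family of continuous affine functions $a_i\le\psi_i$. It determines a point $u$ and a number $\Lambda$ through

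$$\tfrac12\|v\|^2+\sum_ia_i(v)=\Lambda+\tfrac12\|v-u\|^2 .$$

With $h_i=\psi_i-a_i\ge0$ and $H=\sum_ih_i$, this gives

$$P(v)-\Lambda=H(v)+\tfrac12\|v-u\|^2. \tag{2.1}$$

We attach three error measures to the state:

$$D=P(u^*)-\Lambda,\qquad \Phi=\inf_v\{H(v)+3\|v-u\|^2\},\qquad G=H(u).$$

By (2.1),

$$\tfrac12\|u-u^*\|^2\le D\le\Phi\le G. \tag{2.2}$$

Let $M_i(v)=\min_y\{h_i(y)+\frac12\|y-v\|^2\}$, and let $T_iv$ be the minimizer. The following facts are standard [21, Chapter 12]: $T_i$ is nonexpansive, $M_i$ is convex and differentiable, and $\nabla M_i(v)=v-T_iv\in\partial h_i(T_iv)$. Clearly $0\le M_i\le h_i$.

To *relax* the index $i$ is to replace $a_i$ by

$$a_i+h_i(T_iu)+\langle u-T_iu,\ \cdot-T_iu\rangle .$$

This is an affine minorant of $\psi_i$ that touches it at $T_iu$. Completing the square shows that $u$ becomes $T_iu$ and $\Lambda$ becomes $\Lambda+M_i(u)$. In particular, $D$ never increases.

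A *sweep* relaxes $\pi_1,\dots,\pi_n$ for a uniformly distributed permutation $\pi$. From now on $h_i,H,M_i,T_i$ refer to the state at the start of the sweep, and a superscript $+$ refers to the state at its end. Since $a_i$ stays unchanged until $i$ is relaxed, the successive points are

$$u_0=u,\qquad u_j=T_{\pi_j}u_{j-1}\quad(1\le j\le n).$$

Applying (2.1) to both states gives

$$H^+(v)=H(v)+\tfrac12\|v-u_0\|^2-\tfrac12\|v-u_n\|^2-(\Lambda^+-\Lambda). \tag{2.3}$$

The sweep will be majorized by the scalar sequence

$$e_j=n\,\mathbb E\,M_{\pi_{j+1}}(u_j),\qquad 0\le j<n.$$

Note that $e_0\le G$ and

$$\Delta:=\frac1n\sum_{j=0}^{n-1}e_j=\mathbb E(\Lambda^+-\Lambda)=D-\mathbb ED^+ .$$

**Lemma 2.1.** *For all $v,y\in\mathcal H$,*

$$\|v-T_iv\|^2\le2\beta M_i(v),\qquad \big|\sqrt{M_i(v)}-\sqrt{M_i(y)}\big|\le\sqrt{\beta/2}\,\|v-y\|, \tag{2.4}$$

$$\|T_iv-y\|^2\le\|v-y\|^2+2M_i(y)-2(1-\beta)M_i(v). \tag{2.5}$$

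*In the smooth case, $h_i\le(1+\delta)M_i$.*

**Proof.** Let $r=\|v-T_iv\|$, so that $M_i(v)=h_i(T_iv)+r^2/2$. This proves the first inequality when $\beta=1$. In the smooth case, $h_i\ge0$ implies $r^2=\|\nabla h_i(T_iv)\|^2\le2\delta h_i(T_iv)$, and again $r^2\le2\beta M_i(v)$.

Hence the gradient of $\sqrt{M_i+\varepsilon}$ has norm at most $\sqrt{\beta/2}$ for each $\varepsilon>0$, which gives the second inequality. For (2.5), expand $\|v-\nabla M_i(v)-y\|^2$ and use the convexity of $M_i$. Finally, in the smooth case,

$$h_i(v)\le h_i(T_iv)+r^2+\tfrac\delta2r^2=M_i(v)+\tfrac{1+\delta}2r^2\le(1+\delta)M_i(v).\qquad\square$$

**Lemma 2.2.** *For $0\le j<k\le n$ and every fixed $v\in\mathcal H$,*

$$\mathbb E\|u_k-u_j\|^2\le\frac2n\sum_{l=j}^{k-1}\big(e_j-(1-\beta)e_l\big), \tag{2.6}$$

$$\mathbb E\|u_k-v\|^2\le\|u_0-v\|^2+\frac{2k}nH(v). \tag{2.7}$$

**Proof.** Given $\pi_1,\dots,\pi_j$, each later entry of $\pi$ is uniform on the remaining indices. Therefore

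$$\mathbb EM_{\pi_l}(u_j)=e_j/n\qquad(l>j). \tag{2.8}$$

Summing (2.5) over the steps $j+1,\dots,k$ with $y=u_j$ gives (2.6). Summing it over the steps $1,\dots,k$ with $y=v$ gives (2.7), because $\mathbb EM_{\pi_l}(v)\le H(v)/n$. $\square$

Identity (2.8) says nothing about indices that have already been visited. The next lemma deals with them.

**Lemma 2.3.** *For $1\le l\le j\le n$,*

$$n\,\mathbb EM_{\pi_l}(u_j)\le(1+\beta)(e_{j-1}+\beta e_{l-1}). \tag{2.9}$$

*Consequently,*

$$\frac1{n+1}\sum_{j=0}^n\sum_{i=1}^n\mathbb EM_i(u_j)\le(1+\beta+\beta^2)\Delta. \tag{2.10}$$

**Proof.** Obtain $u'$ from $u_0$ by applying $T_{\pi_1},\dots,T_{\pi_j}$ in this order, with $T_{\pi_l}$ omitted. The maps are nonexpansive, so $\|u_j-u'\|\le\|u_l-u_{l-1}\|$. By (2.4),

$$\sqrt{M_{\pi_l}(u_j)}\le\sqrt{M_{\pi_l}(u')}+\beta\sqrt{M_{\pi_l}(u_{l-1})}.$$

Moving the $l$th entry of $\pi$ to place $j$ produces another uniform permutation. Its point after $j-1$ steps is $u'$, and its next index is $\pi_l$. Thus $\mathbb EM_{\pi_l}(u')=e_{j-1}/n$. The inequality $(A+\beta B)^2\le(1+\beta)(A^2+\beta B^2)$ now gives (2.9).

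Insert (2.8) and (2.9) into the double sum in (2.10). The coefficient of $e_r/n$ is

$$(n-r)+(1+\beta)(r+1)+\beta(1+\beta)(n-r)\le(n+1)(1+\beta+\beta^2).\qquad\square$$

For $t\ge4$ define the merit function

$$V_t=\frac{4\Phi+(t-4)D}{t}.$$

By (2.2), $D\le V_t\le\Phi\le G$, and $V_t$ is nonincreasing in $t$.

**Lemma 2.4.** *Suppose that $H\le\theta\sum_iM_i+\varepsilon$ on $\mathcal H$, where $\theta,\varepsilon\ge0$. If $t\ge20+4\theta(1+\beta+\beta^2)$, then*

$$\mathbb EV_t^+\le\Big(1-\frac1t\Big)V_t+\frac{4\varepsilon}t .$$

**Proof.** Use $u_j$ as a trial point for $\Phi^+$. By (2.3),

$$\Phi^+\le H(u_j)+\tfrac12\|u_j-u_0\|^2+\tfrac52\|u_j-u_n\|^2-(\Lambda^+-\Lambda).$$

Take expectations and average over $j=0,\dots,n$. By (2.10), the first term contributes at most $\theta(1+\beta+\beta^2)\Delta+\varepsilon$. By (2.6), $\mathbb E\|u_n-u_j\|^2\le2e_j$ for $j<n$, so the third contributes at most $5\Delta$. The fourth contributes $-\Delta$.

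For the second term, fix any $v$ and write

$$\tfrac12\|u_j-u_0\|^2\le\tfrac32\|u_0-v\|^2+\tfrac34\|u_j-v\|^2 .$$

By (2.7), its contribution is at most $\frac34\big(H(v)+3\|u_0-v\|^2\big)$. Taking the infimum over $v$, we arrive at

$$4\,\mathbb E\Phi^+\le3\Phi+(t-4)\Delta+4\varepsilon .$$

Since $\Delta=D-\mathbb ED^+$, this says that $\mathbb EV_t^+\le V_t-\Phi/t+4\varepsilon/t$. It remains to use $\Phi\ge V_t$. $\square$

Let $D_k$ and $G_k$ denote the values after $k$ sweeps with independent permutations.

**Theorem 2.5.** (a) *In the smooth case,*

$$\mathbb ED_k\le\Big(1-\frac1{24+12\delta}\Big)^kG_0 .$$

(b) *Suppose instead that $h_i$ is $L_i$-Lipschitz in every state that occurs. Let $S>0$ satisfy $S\ge\sum_iL_i^2$, and put $k_0=\lceil32\log^+(G_0/S)\rceil$. Then*

$$\mathbb ED_{k_0+j}\le\frac{256\,S}{j+64}\qquad(j\ge0).$$

**Proof.** (a) Apply Lemma 2.4 with $\theta=1+\delta$ and $\varepsilon=0$. Since $(1+\delta)(1+\beta+\beta^2)\le1+3\delta$, we may take $t=24+12\delta$.

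(b) For $\theta\ge1$ and $r=\|v-T_iv\|$,

$$h_i(v)\le h_i(T_iv)+L_ir\le\theta M_i(v)+\frac{L_i^2}{2\theta}.$$

For $t\ge32$, Lemma 2.4 with $\beta=1$ and $\theta=t/32$ gives

$$\mathbb EV_t^+\le(1-1/t)V_t+64S/t^2 .$$

After $k_0$ sweeps we therefore have $\mathbb EV_{32}\le e^{-k_0/32}G_0+2S\le3S$.

Put $t_j=32+j/2$. We claim that $\mathbb EV_{t_j}\le128S/t_j$ after $k_0+j$ sweeps. This holds for $j=0$. The induction step follows from the monotonicity of $V_t$ and from

$$\Big(1-\frac1t\Big)\frac{128S}t+\frac{64S}{t^2}\le\frac{128S}{t+1/2}.$$

Since $D\le V_t$, the claim proves (b). $\square$

For small $\delta$, the gap $G$ itself contracts.

**Theorem 2.6.** *In the smooth case, condition (1.4) implies*

$$\mathbb EG^+\le(\mu+4\sqrt\delta)\,G .$$

**Proof.** Taking $v=u_n$ in (2.3) gives

$$\mathbb EG^+=\mathbb EH(u_n)-\Delta+\tfrac12\mathbb E\|u_n-u_0\|^2. \tag{2.11}$$

Let $e_*=\min_je_j$. We estimate the first and last terms separately.

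*The term $\mathbb EH(u_n)$.* Let $A_k$ be the mean of $e_{n-k},\dots,e_{n-1}$. The left side of (2.6) is nonnegative, so

$$e_{n-k}\ge(1-\beta)A_k\qquad(1\le k\le n).$$

For $k=n$ this yields

$$\beta\Delta\le\delta e_0. \tag{2.12}$$

For $k\ge2$ it yields $(k-1)A_{k-1}=kA_k-e_{n-k}\le(k-1+\beta)A_k$. Hence $A_1\le A_k\prod_{i<k}(1+\beta/i)$. Choosing $k$ with $e_{n-k}=e_*$, we find

$$e_{n-1}\le(1+\delta)\exp\big(\delta(1+\log n)\big)\,e_*. \tag{2.13}$$

Lemma 2.1 and (2.9) give $\mathbb EH(u_n)\le(1+2\delta)(e_{n-1}+\beta\Delta)$. By (1.4),

$$(1+2\delta)(1+\delta)\exp\big(\delta(1+\log n)\big)\le\exp(1/7)<1+\mu .$$

Therefore

$$\mathbb EH(u_n)\le(1+\mu)e_*+\delta(1+2\delta)e_0. \tag{2.14}$$

*The displacement.* Put

$$\eta=\sqrt{2\delta},\qquad p=\lceil n\eta\rceil,\qquad c=\mu+(1+\mu)\eta,\qquad \lambda_j=c+\frac{j+1}n .$$

Extend $u_j$ by $u_0$ for $j<0$ and by $u_n$ for $j>n$. Let $d_j=e_j-e_*$ for $0\le j<n$, and extend it by $d_0$ for $j<0$ and by $0$ for $j\ge n$. Unmarked sums over $j$ below run from $1-p$ to $n-1$. Then

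$$p(u_n-u_0)=\sum_j(u_{j+p}-u_j),\qquad \sum_j\frac1{\lambda_j}\le n\int_{-\eta}^1\frac{ds}{c+s}=n\log\frac{1+\mu}{\mu}=2n .$$

The Cauchy–Schwarz inequality gives

$$\tfrac12\mathbb E\|u_n-u_0\|^2\le\frac n{p^2}\sum_j\lambda_j\,\mathbb E\|u_{j+p}-u_j\|^2. \tag{2.15}$$

By (2.6) and $d_j\ge0$,

$$\mathbb E\|u_{j+p}-u_j\|^2\le\frac2n\sum_{r=0}^{p-1}(d_j-d_{j+r})+\frac{2\beta}n\sum_{\substack{j\le l<j+p\\0\le l<n}}e_l .$$

For $0\le r<p$, the terms of $\sum_j\lambda_j(d_j-d_{j+r})$ with $j<-r$ vanish. Shifting the index gives

$$\sum_j\lambda_j(d_j-d_{j+r})=d_0\sum_{i=-r}^{-1}\lambda_i+\frac rn\sum_{l=0}^{n-1}d_l\le r\,(cd_0+\Delta-e_*).$$

Also, each $e_l$ occurs for exactly $p$ values of $j$, and $0<\lambda_j\le1+c$. Insert these facts into (2.15), and use $\sum_{r<p}r\le p^2/2$, $n/p\le1/\eta$ and (2.12). The result is

$$\tfrac12\mathbb E\|u_n-u_0\|^2\le ce_0+\Delta-(1+c)e_*+\eta(1+c)e_0. \tag{2.16}$$

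*Conclusion.* Combine (2.11), (2.14) and (2.16). The terms $\Delta$ cancel, and the coefficient of $e_*$ is $\mu-c<0$. Since $e_0\le G$,

$$\mathbb EG^+\le\Big[\mu+(1+\mu)\big(2\sqrt{2\delta}+2\delta\big)+\delta(1+2\delta)\Big]G .$$

Condition (1.4) forces $\delta\le1/28$, and then the bracket is at most $\mu+4\sqrt\delta$. $\square$

**Remark 2.7.** Consider the minimization of $\frac\lambda2\|v\|^2+\frac1n\sum_ig_i(\langle y_i,v\rangle)$ with convex $g_i$ and $\|y_i\|\le1$. After division by $\lambda$, our sweeps are those of SDCA-Perm [8], and $\lambda D$ is the dual error.

If each $g_i'$ is $\ell$-Lipschitz, then $\delta=\ell/(\lambda n)$. By Theorem 2.5, the expected dual error falls below $\varepsilon$ after $O\big((n+\ell/\lambda)\log(\lambda G_0/\varepsilon)\big)$ updates. If each $g_i$ is $L$-Lipschitz, then $O(nk_0+n+L^2/(\lambda\varepsilon))$ updates suffice. Thus reshuffling attains the orders proved in [8] for sampling with replacement.

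## 3. Convergence of (RGS) and (INM)

We now state the main result for the system (1.1).

**Theorem 3.1.** *Suppose that $\mathcal C_1$ and $\mathcal C_2$ hold. Then (1.1) has a unique solution $x^*$. For every $x^0\in\mathbb R^n$, the iterates of Algorithm 1 have the following properties.*

(a) *If $\mathcal C_3$ holds, then*

$$\mathbb E\|x^{k+1}-x^*\|_\infty^2\le2\kappa\,q^k\,G(x^0)\qquad(k\ge0), \tag{3.1}$$

*with $q=1-1/(24+12\delta)$.*

(b) *If $\mathcal C_3$ and (1.4) hold, then*

$$\mathbb E\big[G(x^{k+1})\mid x^k\big]\le(\mu+4\sqrt\delta)\,G(x^k),$$

*and (3.1) holds with $q=\mu+4\sqrt\delta<1$.*

(c) *In place of $\mathcal C_3$, suppose that $\sup f_i-\inf f_i\le B$ for all $i$. Let $S>0$ satisfy $S\ge B^2\sum_i\omega_i^2K_{ii}$, and put $k_0=\lceil32\log^+(G(x^0)/S)\rceil$. Then*

$$\mathbb E\|x^{k_0+j+1}-x^*\|_\infty^2\le\frac{512\,\kappa S}{j+64}\qquad(j\ge0).$$

*In each case $x^k\to x^*$ almost surely.*

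**Proof.** Choose $\varphi_i\in\mathbb R^n$ with $\langle\varphi_i,\varphi_j\rangle=K_{ij}$, and let $\Psi_i$ be a primitive of $f_i$. The functions

$$\psi_i(v)=\omega_i\Psi_i(b_i+\langle\varphi_i,v\rangle)$$

are convex and differentiable. To a vector $x$ we attach the state

$$a_i(v)=\omega_i\big[\Psi_i(x_i)+f_i(x_i)(b_i+\langle\varphi_i,v\rangle-x_i)\big].$$

Its point is $u=-\sum_j\omega_jf_j(x_j)\varphi_j$, so

$$b_i+\langle\varphi_i,u\rangle=x_i-\mathcal F_i(x). \tag{3.2}$$

It follows that $H(u)$ equals $G(x)$ as defined in (1.3).

The equation $\nabla P(u^*)=0$ shows that $x_i^*=b_i+\langle\varphi_i,u^*\rangle$ solves (1.1). Conversely, any solution has $G=0$. Its point is then $u^*$ by (2.2), and it equals $x^*$ by (3.2).

Now relax the index $i$, and let $u'$ be the new point. The new $a_i$ is the tangent of $\psi_i$ at $u'$. So the new state is attached to the vector $x'$ in which $x_i$ is replaced by $b_i+\langle\varphi_i,u'\rangle$. By (3.2), $\mathcal F_i(x')=0$. Hence the sweeps of Section 2 are exactly those of Algorithm 1.

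If this relaxation takes place in sweep $k+1$, then $x_i^{k+1}-x_i^*=\langle\varphi_i,u'-u^*\rangle$. Since $D$ never increases, (2.2) gives

$$\|x^{k+1}-x^*\|_\infty^2\le2\kappa D_k\le2\kappa\,G(x^k). \tag{3.3}$$

Under $\mathcal C_3$ each $\nabla\psi_i$ is $\delta$-Lipschitz. In case (c), $h_i$ is Lipschitz with constant $B\omega_i\sqrt{K_{ii}}$. The estimates now follow from Theorems 2.5 and 2.6. Finally, $D_k$ is nonincreasing and $\mathbb ED_k\to0$, so $D_k\to0$ almost surely. $\square$

**Remark 3.2.** The constants $\ell$ and $B$ are needed only on intervals determined by the starting point. Let $J_i$ be the smallest interval that contains $x_i^0$ and all points within $3\sqrt{\kappa G(x^0)}$ of $x_i^0-\mathcal F_i(x^0)$. Continue $f_i$ as a constant on each side of $J_i$. This does not change $G(x^0)$.

For the modified system, (2.2) shows that $u^*$ and all points $u$ of the iteration lie within $2\sqrt{2G(x^0)}$ of the initial point. By (3.2), all arguments of $f_i$ stay in $J_i$. The two systems therefore have the same solution, iterates and gaps. Thus (a) and (b) extend to locally Lipschitz $f_i$, and (c) applies whenever $\mathcal C_1$ and $\mathcal C_2$ hold.

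**Corollary 3.3.** *Let $A$ be symmetric positive definite, with unit diagonal and smallest eigenvalue $\sigma$. The reshuffled Gauss–Seidel iterates for $Ax=y$ satisfy*

$$\mathbb E\|x^k-x^*\|_A^2\le\sigma^{-1}(1-\sigma/24)^k\,\|Ax^0-y\|_2^2 .$$

**Proof.** If $\sigma=1$, then $A=I$ and the claim is clear. Otherwise take $K=A-\sigma I$, $\omega_i=1$, $f_i(t)=t/\sigma$, $b=y/\sigma$ and $\delta=(1-\sigma)/\sigma$. Direct computation gives $D=\|x-x^*\|_A^2/(2\sigma^2)$ and $G=\|Ax-y\|_2^2/(2\sigma^3)$. Since $24+12\delta\le24/\sigma$, Theorem 2.5(a) gives the claim. $\square$

We return to the Newton–Gauss–Seidel scheme of [4]. For differentiable $f_i$, the Newton equation at $x$ is itself a system (1.1) in the unknown $s$. Its right side is $-\mathcal F(x)$ and its nonlinearities are $t\mapsto f_i'(x_i)t$, so it satisfies $\mathcal C_3$ with the same $\delta$. Its gap at $s$ is $\frac12\|z\|_x^2$, where $z$ is the residual in (1.2) and

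$$\|z\|_x^2=\sum_i\omega_if_i'(x_i)z_i^2 .$$

Under (1.4), $m$ reshuffled sweeps started from $s=0$ therefore produce

$$\mathbb E\|z\|_x^2\le(\mu+4\sqrt\delta)^m\,\|\mathcal F(x)\|_x^2. \tag{3.4}$$

So the number of sweeps alone fixes a forcing term in mean square. This leads to a semilocal theorem with no hypothesis on the residuals.

**Theorem 3.4.** *Suppose that $\mathcal C_1$–$\mathcal C_3$ and (1.4) hold, that $\delta\le1/2000$, and that $\sum_i\omega_i\le1$. Suppose also that $f_i'>0$ and that $\log f_i'$ is $\mathcal L$-Lipschitz for each $i$, with $\mathcal L>0$. Put*

$$\gamma=1+2\sqrt{\kappa\ell},\qquad R=\frac1{10\mathcal L\gamma^4},$$

*and assume that*

$$h:=\|\mathcal F(x^0)\|_\infty/R<1 .$$

*Let $x^k$ be generated by* (**INM**) *with $m\ge1$ reshuffled sweeps per step, started from $s=0$. Then, with probability at least $1-h^2$, the iterates converge to $x^*$ and*

$$\|\mathcal F(x^{k+1})\|_\infty\le\gamma R\,3^{-k/2}\qquad\text{for all }k\ge0 .$$

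**Proof.** Note that $\|\cdot\|_x\le\sqrt\ell\,\|\cdot\|_\infty$, and put $\rho(x)=\|\mathcal F(x)\|_x/\sqrt\ell$. Consider a step from a point $x$ with

$$\rho:=\rho(x)\le R,\qquad\|\mathcal F(x)\|_\infty\le\gamma R. \tag{3.5}$$

By (2.2), all points $u$ of the inner iteration lie in a ball of radius $\sqrt\ell\,\rho$, and the first of them is $0$. By (3.2), each of $s_i+\mathcal F_i(x)$ and $z_i$ is the inner product of $\varphi_i$ with the difference of two such points. Both are therefore at most $(\gamma-1)\rho$ in modulus. Hence

$$\|s\|_\infty\le\|\mathcal F(x)\|_\infty+(\gamma-1)\rho\le\frac1{5\mathcal L},\qquad\|s\|_x\le\sqrt\ell\,\gamma\rho. \tag{3.6}$$

The linearization error of $f_j$ is at most $\frac12\mathcal Le^{1/5}f_j'(x_j)s_j^2$. Since $|K_{ij}|\le\kappa$ and $\kappa\ell\le\gamma^2/4$,

$$\|\mathcal F(x+s)-z\|_\infty\le\tfrac12\kappa\mathcal Le^{1/5}\|s\|_x^2\le\rho/60 .$$

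It follows that

$$\|\mathcal F(x+s)\|_\infty\le\gamma\rho,\qquad \rho(x+s)\le e^{1/10}\big(\|z\|_x/\sqrt\ell+\rho/60\big). \tag{3.7}$$

We have $\mu+4\sqrt\delta<1/4$. By (3.4) and Minkowski's inequality,

$$\mathbb E\rho(x+s)^2\le e^{1/5}(31/60)^2\rho^2\le\rho^2/3 .$$

Stop the process $3^k\rho(x^k)^2$ when it first exceeds $R^2$. Before that time, (3.5) holds by (3.7) and induction. The stopped process is thus a nonnegative supermartingale, with initial value at most $h^2R^2$. By the maximal inequality, it is stopped with probability at most $h^2$.

If it is never stopped, (3.7) gives the stated estimate. The steps are then summable by (3.6), and the limit solves (1.1). $\square$

## 4. Examples

The first three examples show that reshuffling is needed and that the estimates are sharp. The last one is the boundary value problem of [4].

**Example 4.1** (fixed orderings; compare [22]). Let $K_{ij}=1$, $f_i(t)=\lambda t$ and $\sum_i\omega_i=1$. Number the nodes in any order, and use that order in every sweep. A number $\nu$ is an eigenvalue of the sweep if, for some $v\ne0$,

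$$\nu v_i+\lambda\Big(\nu\sum_{j\le i}\omega_jv_j+\sum_{j>i}\omega_jv_j\Big)=0\qquad(1\le i\le n). \tag{4.1}$$

Let $\lambda\to\infty$ and $\max_i\omega_i\to0$, at any relative speed. The function

$$\prod_i(1+\zeta\omega_i)-1+\zeta/\lambda$$

tends to $e^\zeta-1$ locally uniformly. By Hurwitz's theorem it has a zero $\zeta$ that tends to $2\pi\mathrm i$.

Set $v_0=1$, $v_i=v_{i-1}/(1+\zeta\omega_i)$ and $\nu=v_n=1/(1-\zeta/\lambda)$. The two sums in (4.1) telescope to $(1-v_i)/\zeta$ and $(v_i-\nu)/\zeta$, and (4.1) follows.

Since $\nu\to1$, no factor below one holds uniformly for a fixed ordering, even if that ordering was drawn at random. Yet the mesh can be refined so fast that $\delta\log n\to0$, and then the factor in Theorem 3.1(b) tends to $\mu$.

**Example 4.2** (the constant $\mu$ is optimal). Let $K_{ij}=1$, $\omega_i=1/n$, $b_i=2$ and $x^0=0$. Let every $f_i$ be the nondecreasing Lipschitz function

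$$f(t)=\min\Big\{\frac{\max(t,0)}\varepsilon,\ \frac{e^t}{1+\mu}\Big\},$$

and put $\Psi(t)=\int_0^tf$. Then $G(x^0)=\Psi(2)$. In any ordering, the $j$th node visited receives the value $y_j$ given by

$$y_0=2,\qquad y_j=y_{j-1}-f(y_j)/n .$$

This is the implicit Euler scheme for $y'=-f(y)$, $y(0)=2$. After the sweep $x_i-\mathcal F_i(x)=y_n$ for all $i$, so

$$G(x^1)=\frac1n\sum_{j=1}^n\big[\Psi(y_n)-\Psi(y_j)-f(y_j)(y_n-y_j)\big].$$

As $n\to\infty$, condition (1.4) eventually holds, $\delta\to0$, and

$$G(x^1)\to\Psi(y(1))-\int_0^1\Psi(y(s))\,ds+\tfrac12\big(2-y(1)\big)^2 .$$

Now let $\varepsilon\to0$. We have $f(t)=e^t/(1+\mu)$ on an interval $[t_\varepsilon,2]$ with $t_\varepsilon\to0$. Hence, uniformly on $[0,1]$,

$$y(s)\to\log\frac{1+\mu}{s+\mu},\qquad \Psi(y(s))\to\frac1{s+\mu}-\frac1{1+\mu}.$$

It follows that $G(x^0)\to1/(\mu(1+\mu))$ and $G(x^1)\to1/(1+\mu)$. Their ratio tends to $\mu$. So $\mu$ cannot be lowered in the one-sweep estimate of Theorem 3.1(b).

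**Example 4.3** (sampling with replacement, and large $\delta$). Let $K=0$ and $f_i(t)=t$. Then $G=\frac12\sum_i\omega_i\mathcal F_i^2$, and updating a node removes its term. If $n$ nodes are drawn independently and uniformly, the expected value of $G$ is multiplied by $(1-1/n)^n\to1/e=0.367\ldots$ On fine meshes, the worst-case factor of reshuffling is therefore less than half that of sampling with replacement.

Next let $n=2$, $K_{ij}=\omega_i=1$, $f_i(t)=\delta t$, $b=0$ and $x^0=(1,1)$. Each update sets one component to $-\delta/(1+\delta)$ times the other. Hence $\|x^k\|_\infty\ge(\delta/(1+\delta))^{2k}$ for all orderings. The order $1+\delta$ of the number of sweeps in Theorem 3.1(a) cannot be improved.

**Example 4.4.** Consider

$$x''=\lambda e^x,\qquad x(0)=x(1)=0,\qquad\lambda>0 .$$

The case $\lambda=1$ is [4, Example 4.2]. Here $b=0$, $f(t)=\lambda e^t$ and $K(t,s)=\min(t,s)(1-\max(t,s))$. This kernel is positive semidefinite and takes values in $[0,1/4]$. Use any rule with positive weights of sum one.

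Every update produces a nonpositive value, and $x_i-\mathcal F_i(x)\le0$ always. So after one sweep from any starting point, or at once if $x^0\le0$, we may replace $f$ by $\lambda\min(e^t,1)$. Then $\mathcal C_3$ holds with

$$\delta=\tfrac14\lambda\max_i\omega_i .$$

For $x^0=0$ we have $G(x^0)\le\lambda^2/4$, and (3.1) gives

$$\mathbb E\|x^{k+1}-x^*\|_\infty^2\le\frac{\lambda^2}8\,q^k .$$

For every $\lambda$ we may take $q=35/36$ on all meshes with $\max_i\omega_i\le4/\lambda$. For Gauss–Legendre rules $\max_i\omega_i=O(1/n)$, so we may take $q\to\mu$ as $n\to\infty$. The 20-point rule used in [4], with $\lambda=1$, has $\delta<0.0192$ and already satisfies (1.4).

## 5. Conclusions

For discretized Hammerstein equations satisfying $\mathcal C_1$–$\mathcal C_3$, reshuffled Gauss–Seidel sweeps converge from every starting point. The rate depends only on the diagonal quantity $\delta$, which vanishes as the mesh is refined. For rules with weights $O(1/n)$, the best uniform one-sweep factor for the gap in the fine-mesh limit is exactly $1/(e^2-1)$. The same estimate supplies a forcing term for the inexact Newton method with a fixed number of sweeps.

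The proofs use the symmetry of the kernel and the monotonicity of the nonlinearity. The constants other than $\mu$ have not been optimized, and we do not claim that $\mu$ is also the worst asymptotic rate over many sweeps.
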